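\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Why Does Randomized Equidistant Sampling Minimize Age Over a Memoryless Erasure Channel Under a Sampling Constraint?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted status update system in which the average sampling rate is limited, while the transmitter may resend its newest packet freely over an i.i.d.\ erasure channel. Banerjee and Ulukus found that the average age of the monitor is minimized by an initial random choice between at most two equidistant sampling policies. Their derivation rests on a structural analysis of a constrained Markov decision process (CMDP). We give a short, self-contained proof from two facts: the expected age of the monitor obeys a scalar linear recursion, and the age of the newest packet never repeats a value between two samples. The proof covers all causal randomized policies, every initial age, and every success probability and sampling budget in $(0,1]$. It uses no dynamic programming, renewal theory, or Markov chain theory.
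\end{abstract}

\section{Introduction}
We study a monitor that tracks a source through a sampler, a transmitter, and a slotted channel in which each transmission succeeds independently with probability $q\in(0,1]$. Freshness is measured by the \emph{age of information} \cite{survey}. Transmissions are free, but the sampler may take only $f_{\max}\in(0,1]$ samples per slot on average. The sampler receives feedback, so it could save its samples for the slots in which the monitor is most out of date. The main theorem of Banerjee and Ulukus \cite{source} says that this brings no gain. It is optimal to toss one coin at the start and then sample periodically, with period $\lfloor 1/f_{\max}\rfloor$ or $\lfloor 1/f_{\max}\rfloor+1$.

In the literature, results of this type are obtained by dynamic programming. In \cite{source}, the theorem comes after eight theorems, ten lemmas, and four corollaries, whose detailed proofs are deferred. They treat a two-dimensional CMDP through Lagrangian relaxation, discounted value functions, derivatives with respect to real-valued ages, and a vanishing-discount limit. The later work \cite{instant} adds a transmission constraint, and solves that more general problem with discounted value functions and a linear program over threshold policies. It also gives a simple universal lower bound, which is not tight for our problem when $q<1$. Earlier, \cite{gong} found an optimal two-threshold policy when sensing and transmission both consume energy. In continuous time, with action costs and exponential service, \cite{li} derives a constant preemption threshold from average-cost optimality equations.

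We prove the theorem of \cite{source} directly. The expected age of the monitor depends on the policy only through the expected age $w(t)$ of the newest packet, and it does so linearly. For any positive integer $k$, one sample keeps $w(t)$ below the level $k$ by a total of at most $k+(k-1)+\cdots+1$. These two facts give a lower bound for every causal policy, and both of the periods $k$ and $k+1$ attain it. We never have to show beforehand that an optimal policy exists, is stationary, or has a threshold form.

The optimal policy is due to \cite{source}, and our ingredients also have precedents. Letting an empty transmitter resend the last delivered packet is the fake-update device used in \cite{yates}; it appears for value functions in \cite[Lemma~3]{source}. That a memoryless hop adds a constant to the average age is known for Poisson arrivals \cite{yates} and for slotted networks with stationary randomized scheduling \cite{tripathi}. Related separations of the value function are \cite[Theorem~5]{instant} and \cite[Theorem~3]{li}. Summing the age over inter-update intervals is a standard route to lower bounds \cite{kadota}, and $k(k+1)/2$ is familiar as the Whittle index of age $k$ on a reliable channel \cite{kadota,hsu}. Our contribution is to combine these ideas into a tight bound that holds for samplers that adapt to feedback. No cited result is used in the proof.

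\section{System Model}
We use the model of \cite{source}. At the start of slot $t\geq1$, the sampler chooses $a(t)\in\{0,1\}$. If $a(t)=1$, a packet of age $0$ replaces whatever the transmitter holds. The transmitter then sends its packet, if it has one. Let $Z(1),Z(2),\ldots$ be i.i.d.\ Bernoulli variables with mean $q\in(0,1]$. A packet sent in slot $t$ is delivered and leaves the transmitter if $Z(t)=1$, and it stays there otherwise. Packet ages grow by one per slot.

Let $v(t)$ be the age of the monitor at the start of slot $t$. If a packet of age $x$ is sent and delivered in slot $t$, then $v(t+1)=x+1$. If nothing is delivered, then $v(t+1)=v(t)+1$. Initially the transmitter is empty, and $v(1)$ is an arbitrary fixed positive integer.

A causal policy $\pi$ chooses $a(t)$ as a function of $Z(1),\ldots,Z(t-1)$ and of a random seed that is independent of the channel. We write $\Pi$ for the set of these policies. It contains every randomized, history-dependent policy based on instantaneous feedback. The average age and the sampling rate over $T$ slots are
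\begin{align}
\Delta_T(\pi)=\frac1T\sum_{t=1}^T\E[v(t)],\quad
F_T(\pi)=\frac1T\sum_{t=1}^T\E[a(t)],
\end{align}
where expectations are taken under $\pi$. For $f_{\max}\in(0,1]$, the problem posed in \cite{source} is
\begin{align}\label{eq:problem}
\inf_{\pi\in\Pi}\ &\limsup_{T\to\infty}\Delta_T(\pi)\nonumber\\
\textrm{s.t.}\ \ &\liminf_{T\to\infty}F_T(\pi)\leq f_{\max}.
\end{align}

\section{Optimal Policy}
Let $w(t)$ be the age of the newest packet in the system just after the decision in slot $t$, whether or not that packet has been delivered. The initial content of the monitor counts as a packet. Thus, with $w(0)=v(1)-1$,
\begin{align}\label{eq:w}
w(t)=\begin{cases}0, & a(t)=1,\\ w(t-1)+1, & a(t)=0.\end{cases}
\end{align}
We write $x^+=\max\{x,0\}$ and $\lambda_k=k(k+1)/2$.

First, we express the expected age of the monitor in terms of $w(t)$.

\begin{lemma}\label{lem:rec}
For every $\pi\in\Pi$ and $t\geq1$,
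\begin{align}\label{eq:rec}
\E[v(t+1)]=1+q\,\E[w(t)]+(1-q)\,\E[v(t)].
\end{align}
\end{lemma}

\begin{proof}
On every sample path,
\begin{align}
v(t+1)=1+Z(t)w(t)+(1-Z(t))v(t).
\end{align}
Indeed, if a packet is sent in slot $t$, it is the newest one and has age $w(t)$. If none is sent, the newest packet is already at the monitor, so $w(t)=v(t)$ and both sides equal $v(t)+1$. The bounded variables $v(t)$ and $w(t)$ are determined by the seed and $Z(1),\ldots,Z(t-1)$, so they are independent of $Z(t)$. Taking expectations gives (\ref{eq:rec}).
\end{proof}

Next, we bound how far a given number of samples can keep $w(t)$ below a level $k$.

\begin{lemma}\label{lem:count}
For all positive integers $k$ and $T$, on every sample path,
\begin{align}
\sum_{t=1}^T(k-w(t))^+\leq\lambda_k\Big(1+\sum_{t=1}^Ta(t)\Big).
\end{align}
\end{lemma}

\begin{proof}
Cut $\{1,\ldots,T\}$ just before each sampling slot. This gives at most $1+\sum_{t=1}^Ta(t)$ intervals. By (\ref{eq:w}), the values of $w(t)$ within an interval are distinct nonnegative integers. Each interval therefore contributes at most $k+(k-1)+\cdots+1=\lambda_k$.
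\end{proof}

Now, we combine the two lemmas into a lower bound.

\begin{theorem}\label{th:lower}
For every $\pi\in\Pi$ and all positive integers $k$ and $T$,
\begin{align}\label{eq:lower}
\Delta_T(\pi)\geq\frac1q+k-\lambda_kF_T(\pi)-\frac{c_k}{T},
\end{align}
where $c_k=\lambda_k+k/q+1/q^2$.
\end{theorem}

\begin{proof}
Put $d(t)=1/q+k-\E[v(t)]$. Then (\ref{eq:rec}) reads $d(t+1)=(1-q)d(t)+q\,\E[k-w(t)]$, and hence
\begin{align}
d(t+1)^+\leq(1-q)\,d(t)^++q\,\E[(k-w(t))^+].
\end{align}
Rearranging and using $d(t)\leq d(t)^+$, we get
\begin{align}
d(t)\leq\frac{d(t)^+-d(t+1)^+}{q}+\E[(k-w(t))^+].
\end{align}
Sum over $t=1,\ldots,T$. The first term on the right telescopes, and Lemma~\ref{lem:count} bounds the second, so
\begin{align}
T\Big(\frac1q+k-\Delta_T(\pi)\Big)\leq\frac{d(1)^+}{q}+\lambda_k\big(1+TF_T(\pi)\big).
\end{align}
Since $d(1)^+\leq 1/q+k$, this gives (\ref{eq:lower}).
\end{proof}

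\begin{remark}
Taking positive parts gives the terminal term $-d(T+1)^+/q$ a sign that lets us drop it. This is why we need no stability or ergodicity assumption on $\pi$.
\end{remark}

For a positive integer $n$, let $\bar\pi_n$ be the policy that samples exactly when the newest packet has reached age $n$ or more, i.e., when $w(t-1)+1\geq n$. This is the equidistant policy denoted by $\bar\pi_{(n,\infty)}$ in \cite{source}. The next lemma evaluates it.

\begin{lemma}\label{lem:per}
For every positive integer $n$, as $T\to\infty$,
\begin{align}
F_T(\bar\pi_n)\to\frac1n,\qquad
\Delta_T(\bar\pi_n)\to\frac1q+\frac{n-1}{2}.
\end{align}
\end{lemma}

\begin{proof}
For $t\geq1$, the sequence $w(t)$ is deterministic and runs cyclically through $0,1,\ldots,n-1$, with a sample exactly when $w(t)=0$. Thus the sampling rate tends to $1/n$, and the time average of $w(t)$ tends to $(n-1)/2$. Summing (\ref{eq:rec}) over $t=1,\ldots,T$ gives
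\begin{align}
\Delta_T(\bar\pi_n)=\frac1q+\frac1T\sum_{t=1}^Tw(t)+\frac{v(1)-\E[v(T+1)]}{qT}.
\end{align}
The last term tends to $0$, since (\ref{eq:rec}) and induction give $\E[v(t)]\leq\max\{v(1),\,n+1/q\}$.
\end{proof}

Finally, we recall the policy $\pi_R$ of \cite{source}. Let $k=\lfloor1/f_{\max}\rfloor$, so that $\frac1{k+1}<f_{\max}\leq\frac1k$, and let $p\in(0,1]$ solve
\begin{align}\label{eq:p}
\frac pk+\frac{1-p}{k+1}=f_{\max}.
\end{align}
The policy $\pi_R$ tosses one coin at $t=1$. It then follows $\bar\pi_k$ forever with probability $p$, and $\bar\pi_{k+1}$ forever otherwise. If $1/f_{\max}$ is an integer, then $p=1$ and $\pi_R=\bar\pi_k$.

\begin{theorem}\label{th:main}
For all $q,f_{\max}\in(0,1]$ and every initial age, $\pi_R$ is optimal for (\ref{eq:problem}). Its sampling rate converges to $f_{\max}$, and its average age converges to
\begin{align}\label{eq:opt}
\Delta^*=\frac1q+k-\frac{k(k+1)}{2}f_{\max},\quad k=\Big\lfloor\frac1{f_{\max}}\Big\rfloor.
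\end{align}
\end{theorem}

\begin{proof}
For both $n=k$ and $n=k+1$, we have
\begin{align}
\frac{n-1}{2}=k-\frac{\lambda_k}{n}.
\end{align}
Averaging Lemma~\ref{lem:per} over the coin toss and using (\ref{eq:p}), we obtain $F_T(\pi_R)\to f_{\max}$ and $\Delta_T(\pi_R)\to1/q+k-\lambda_kf_{\max}=\Delta^*$. For any feasible $\pi\in\Pi$, Theorem~\ref{th:lower} gives
\begin{align}
\limsup_{T\to\infty}\Delta_T(\pi)\geq\frac1q+k-\lambda_k\liminf_{T\to\infty}F_T(\pi)\geq\Delta^*.
\end{align}
Thus $\pi_R$ is feasible, and no feasible policy has a smaller average age.
\end{proof}

\begin{remark}
In \cite[Theorem~9]{source}, $\pi_R$ is compared with a class of mixtures of two stationary policies, using ordinary limits, and \cite[Theorems~1 and~2]{source} transfer the conclusion to (\ref{eq:problem}). Those mixtures belong to $\Pi$, and both limits exist under $\pi_R$. Theorem~\ref{th:main} therefore covers both forms of the result.
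\end{remark}

\begin{remark}
The proof explains the observation in \cite{source} that the optimal sampling instants depend neither on $q$ nor on the feedback. The channel enters (\ref{eq:opt}) only through the additive term $1/q$. The rest comes from Lemma~\ref{lem:count}, which holds for every sampling sequence, however it was chosen.
\end{remark}

\section{Numerical Results}
Table~\ref{tab:1} illustrates (\ref{eq:opt}) for $q=0.5$, the value used in \cite{source}. Its entries are evaluations of formulas, not simulations. We include two quantities from \cite{instant}, specialized to unconstrained transmissions. The first is the lower bound $\frac12(1+1/\min\{f_{\max},q\})$ of \cite[Theorem~1]{instant}. The second is the average age $1/f_{\max}+(1-q)/q$ of a sampler that samples independently in each slot with probability $f_{\max}$ \cite[Lemma~1]{instant}. In the table, the advantage of $\pi_R$ over independent sampling grows as the budget shrinks.

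\begin{table}[ht]
\centering
\caption{Average age for $q=0.5$.}
\label{tab:1}
\begin{tabular}{c|cc|ccc}
\hline
$f_{\max}$ & $k$ & $p$ & Bound of \cite{instant} & $\Delta^*$ & Independent\\
\hline
0.10 & 10 & 1.0 & 5.50 & 6.50 & 11.00\\
0.15 & 6 & 0.3 & 3.83 & 4.85 & 7.67\\
0.30 & 3 & 0.6 & 2.17 & 3.20 & 4.33\\
0.40 & 2 & 0.4 & 1.75 & 2.80 & 3.50\\
0.75 & 1 & 0.5 & 1.50 & 2.25 & 2.33\\
1.00 & 1 & 1.0 & 1.50 & 2.00 & 2.00\\
\hline
\end{tabular}
\end{table}

\end{document}
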